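\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{defn}[lem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\cube}[1]{\{-1,1\}^{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{When Do Similarity Functions Outperform Kernels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a landmarking algorithm can gain by using an indefinite similarity function in place of a positive semi-definite (PSD) kernel. Good kernels are known to be good similarity functions, and we study the converse for a function that must serve a whole family of tasks. In general the converse fails exponentially. On a domain of $m$ points, we construct a class for which one similarity function is good under every distribution with weights $O(\log m)$, whereas no PSD kernel achieves margin better than $O(m^{-1/4})$. We prove that the exponent $1/4$ is optimal. If the similarity function must tolerate irrelevant Boolean features in unknown positions, however, the converse holds for every convex loss, and one kernel works for all tasks: the Gaussian. This conclusion extends, up to polynomial factors, to every least squares method that predicts by a linear combination of similarities to sampled points, with arbitrary weights and arbitrary selection of landmarks. As applications, we characterize the classes, closed under adding irrelevant features, that landmarking learns with polynomially many landmarks. We also prove lower bounds of $2^{n^{\Omega(1)}}$ against all similarity functions for conjunctions, decision lists and DNF formulas.
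\end{abstract}

\section{Introduction}
This paper asks what is gained by dropping the PSD requirement in supervised learning. The theory of good similarity functions was introduced for classification by Balcan and Blum \cite{bb}, and was extended to regression, ordinal regression and ranking by Kar and Jain \cite{kj}. Its algorithms sample \emph{landmarks} from the input distribution and fit a linear combination of the similarities to them. The theory has two kinds of results. \emph{Utility} results show that a good similarity function yields an accurate predictor. \emph{Admissibility} results \cite{srebro,kj} show that a good kernel is a good similarity function.

Neither kind shows that similarity functions can do something that kernels cannot. On a single task they cannot, since a good similarity function can be turned into an equally good kernel that depends on the input distribution. But a similarity function is chosen before the task is known, and so it has to be good for a family of tasks. Its landmarks then adapt to the input distribution, which may carry information about the target. We measure the value of this adaptivity.

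We first show that it can be exponentially large. On a domain of $m$ points, there is a class that landmarking learns under every distribution from $O(\log^2 m)$ samples, although kernels need inverse margin $\Omega(m^{1/4})$ and random feature maps need dimension $\Omega(\sqrt m/\log m)$. The gap of $m^{1/4}$ is the largest possible, up to logarithmic factors (Theorems~\ref{thm:sep} and \ref{thm:tight}).

Our main result is that the advantage disappears in the presence of irrelevant features. Take any task on $t$ Boolean features, with any input distribution and any convex loss, and hide each feature in a block of $2t$ coordinates whose other entries are random. Suppose that a similarity function is good, with weights at most $B$, wherever the features are hidden. Then the Gaussian kernel is good for the original task, with the same loss and with margin $1/(\sqrt e B)$ (Theorem~\ref{thm:gauss}). This holds even if the similarity function was designed with full knowledge of the original task. With more irrelevant features, the Gaussian kernel nearly matches the similarity function on the padded tasks as well.

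We then remove the bound on the weights (Theorem~\ref{thm:span}). This needs a different argument, because the landmarks together can reveal the hidden positions, and large weights can exploit cancellations among their similarities. We show that, for one Fourier coefficient at a time, the landmarks can be placed inside a larger sample that reveals nothing about the positions on which that coefficient depends. The result covers indefinite least squares methods, Nystr\"om methods, sparse landmark selection and the reuse of training points as landmarks.

{\bf Related Work}: The closest results fall into three groups.
a) Balcan, Blum and Srebro \cite{bbs} separate their sparse notion of goodness from kernels under a fixed distribution. Their construction saves labels but needs a very large pool of landmarks. Theorem~\ref{thm:sep} holds in the original dense model, and needs few landmarks as well as few labels.
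b) Lower bounds for linear methods \cite{bes,wv,ks,kms}, including the recent separation from statistical query learning in \cite{patel}, concern features that are fixed in advance or that depend on an input distribution shared by all targets. They do not apply when the distribution of the landmarks depends on the target.
c) We build on constructions from complexity theory. Hiding variables in blocks and analyzing the result by Fourier methods is the idea behind Sherstov's degree/discrepancy and pattern matrix theorems \cite{sh1,sh2}. Irrelevant variables are used in \cite{dftww} to show that polynomial regression is essentially optimal for agnostic statistical query learning under the uniform distribution. Our new step is to control what the landmarks reveal about the hidden variables. Random labelings of a projective plane are known to have large sign-rank \cite{amy,fhv}, and lines over a finite field are a known example of the power of distribution-dependent learning \cite{feldman}. The new part of Theorem~\ref{thm:sep} is the similarity function that is good under every distribution.

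\section{Problem formulation and Preliminaries}
A \emph{task} is a distribution $P$ over $\X\times\Y$, where the domain $\X$ is finite. We denote its marginal on $\X$ by $\D$. A target $y:\X\to\Y$ and a distribution $\D$ define a noiseless task. All losses $\ell:\R\times\Y\to[0,\infty)$ are convex in their first argument, and we write $L_P(f)=\E_{(x,y)\sim P}\,\ell(f(x),y)$.

We use the goodness criterion of \cite{kj}, and allow a landmark to consist of $k$ points. The usual model has $k=1$, which is our default. The models of \cite{wyf,kj11} use pairs.

\begin{defn}[Good similarity function]
A similarity function of order $k$ is a map $K:\X\times\X^k\to[-1,1]$. It is $(\epsilon_0,B)$-good for $P$ if there is a weight function $w:\X^k\to[-B,B]$ for which $f(x)=\E_{z\sim\D^k}[w(z)K(x,z)]$ satisfies $L_P(f)\le\epsilon_0$.
\end{defn}

\begin{defn}[Good PSD kernel]
Let $G$ be a PSD kernel with $G(x,x)\le1$ for all $x$. It is $(\epsilon_0,\gamma)$-good for $P$ if some $f$ with RKHS norm $\norm f_G\le1/\gamma$ satisfies $L_P(f)\le\epsilon_0$.
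\end{defn}

\subsection{Families of tasks}
If $K$ is $(\epsilon_0,B)$-good for $P$, then the kernel $\E_{z\sim\D^k}[K(x,z)K(x',z)]$ is $(\epsilon_0,1/B)$-good for $P$. The two notions can therefore be separated only on a family of tasks whose marginals vary. We call a similarity function or a kernel \emph{good for a class} $\F$ of targets if it is good for every $y\in\F$ under every distribution $\D$. The predictor may depend on both $y$ and $\D$.

\subsection{Irrelevant features}
\begin{defn}[Padded task]
Let $P$ be a task on $\cube t$, where $t\ge2$. Arrange $n=tN$ coordinates into $t$ blocks of size $N$. For a placement $S\in[N]^t$ and $x\in\cube n$, let $x_S=(x_{1,S_1},\ldots,x_{t,S_t})$. The padded task $P_S$ draws $(x_S,y)$ from $P$, and draws the remaining coordinates of $x$ independently and uniformly. Its marginal is denoted by $\D_S$.
\end{defn}
We make no assumption on $P$. Its features may be arbitrarily correlated and its labels may be noisy. We compare similarity functions with the Gaussian kernel on $\cube t$,
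\[
G_t(u,v)=\exp\left(-\frac{\norm{u-v}_2^2}{2\sigma_t^2}\right),\qquad
\sigma_t^2=\frac{2}{\ln\frac{t+1}{t-1}}\approx t .
\]
For $p:\cube t\to\R$, let $p=\sum_{T\subseteq[t]}\hat p(T)\chi_T$ be its Fourier expansion, where $\chi_T(u)=\prod_{i\in T}u_i$. For $R>0$ define
\[
\norm p_{[R]}^2=\sum_{T\subseteq[t]}R^{|T|}\,\hat p(T)^2 .
\]
We write $\norm f_U$ for the $L_2$ norm under the uniform distribution $U$.

\section{Converses to Admissibility}
We state our results here. All proofs are in the supplementary material.

\subsection{General classes}
In this subsection the loss is the absolute loss.

\begin{thm}\label{thm:sep}
Let $q$ be a prime, $m=q^2+q+1$ and $0<\epsilon_0<1$. There is a class $\F$ of targets with values in $\{-1,0,1\}$, on a domain of $m$ points, with the following properties.
\begin{enumerate}
\item[a)] A symmetric similarity function is $(\epsilon_0,B)$-good for $\F$ with $B=O(\epsilon_0^{-4}\log m)$.
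\item[b)] Every PSD kernel that is $(1/2,\gamma)$-good for $\F$ has $\gamma\le8m^{-1/4}$.
\item[c)] Let $\Psi:\X\to\R^d$ be a random feature map, drawn independently of the task. Suppose that for every $y\in\F$ and every $\D$, the best linear predictor over $\Psi$ has expected loss at most $1/4$. Then $d=\Omega(\sqrt m/\log m)$.
\end{enumerate}
\end{thm}

By the utility theorem of \cite{kj}, landmarking learns this class to any fixed accuracy and confidence from $O(\log^2m)$ landmarks and labels. Indefiniteness is essential here. A PSD function that is $(1/2,B)$-good as a similarity function is also a $(1/2,1/B)$-good kernel, so it needs $B\ge m^{1/4}/8$. The next theorem shows that the exponent cannot be improved.

\begin{thm}\label{thm:tight}
Let $\F$ be a class of $[-1,1]$-valued targets on $m$ points, and let $0<\epsilon_0<1$. If some similarity function is $(\epsilon_0,B)$-good for $\F$, then some PSD kernel is $(\epsilon_0,\gamma)$-good for $\F$ with $1/\gamma=2(B+1)(m/\epsilon_0)^{1/4}$.
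\end{thm}

\subsection{Tasks with irrelevant features}
We now allow any convex loss.

\begin{thm}\label{thm:gauss}
Let $P$ be a task on $\cube t$. Suppose that a similarity function of order $k$ is $(\epsilon_0,B)$-good for $P_S$ for every $S\in[N]^t$. Then there is a predictor $p$ with
\[
L_P(p)\le\epsilon_0\qquad\text{and}\qquad \norm p_{[N/2^k]}\le B .
\]
Consequently, with $a=2^kt$, the following hold.
\begin{enumerate}
\item[a)] If $N\ge a$, then $G_t$ is $\left(\epsilon_0,\frac1{\sqrt eB}\right)$-good for $P$.
\item[b)] Suppose that the loss is $1$-Lipschitz and $N\ge a^{1+c}$ for some $c\ge1$. Then for $0<\epsilon_1\le B$, the kernel $G_n$ is $(\epsilon_0+\epsilon_1,\gamma)$-good for every $P_S$, where $1/\gamma=\sqrt e\,B\,(2B/\epsilon_1)^{1/c}$.
\end{enumerate}
\end{thm}

Part b) compares the two functions on the same tasks. For fixed $\epsilon_1$, the exponent of $B$ tends to $1$ as $\log N/\log a$ grows.

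\subsection{Unbounded weights}
Goodness is only a sufficient condition for landmarking to succeed. We next consider all algorithms that have the same form of output.

\begin{defn}[Landmark learner]
A landmark learner of order $k$ and pool size $d$ is specified by an arbitrary function $K:\X\times\X^k\to\R$. It receives independent points $z_1,\ldots,z_d\sim\D$, and outputs a predictor $f$ in the span of the constant function and the functions $K(\cdot,z_{i_1},\ldots,z_{i_k})$, where $i_1,\ldots,i_k\in[d]$.
\end{defn}

The choice of $f$ within this span is unrestricted. It may use labels, further samples, or complete knowledge of the task.

\begin{thm}\label{thm:span}
Let $P$ be a task on $\cube t$. Suppose that on every $P_S$, $S\in[N]^t$, a landmark learner of order $k$ and pool size $d$ outputs $f$ with $\E L_{P_S}(f)\le\epsilon_0$ and $\E\norm f_U^2\le M^2$. Let $h=d+\lceil t\ln N\rceil$. Then there is a predictor $p$ with $L_P(p)\le\epsilon_0$ and
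\begin{equation}\label{eq:coef}
\hat p(T)^2\le M^2(10h)^k\left(\frac{2^k}{N}\right)^{|T|}\qquad\text{for all }T\subseteq[t].
\end{equation}
Consequently, parts a) and b) of Theorem~\ref{thm:gauss} hold with $a=2^kt^2$ and $B=\sqrt e\,M(10h)^{k/2}$.
\end{thm}

For the squared loss, part b) holds with loss $(\sqrt{\epsilon_0}+\epsilon_1)^2$ in place of $\epsilon_0+\epsilon_1$. For this loss the second moment condition is also automatic in distribution-free learning, since we can mix the input distribution with $U$. We use this in the next section.

\section{Applications}
Throughout this section the order $k$ is a fixed constant.

\subsection{Real-valued Regression}
Let $\F_n$ be a class of targets $\cube n\to[-1,1]$ for each $n\ge2$. We say that $(\F_n)$ is \emph{closed under padding} if $g\in\F_t$ implies that $x\mapsto g(x_S)$ belongs to $\F_{tN}$, for all $N$ and $S$. Conjunctions, decision trees, halfspaces and polynomial-size networks all have this property.

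\begin{thm}\label{thm:char}
Let $(\F_n)$ be closed under padding. For the squared loss, the following are equivalent, where the polynomials and the degree bound may depend on $\epsilon$.
\begin{enumerate}
\item[a)] For every $\epsilon>0$, some landmark learner with pool size polynomial in $n$ has expected loss at most $\epsilon$ on every target in $\F_n$ under every distribution.
\item[b)] For every $\epsilon>0$, every target in $\F_n$ is uniformly within $\epsilon$ of a polynomial whose degree is bounded independently of $n$ and the target.
\item[c)] For every $\epsilon>0$, the kernel $G_n$ is $(\epsilon,1/\mathrm{poly}(n))$-good for $\F_n$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:and}
Suppose that a landmark learner has expected squared loss at most $1/200$ on every $\{0,1\}$-valued monotone conjunction over $n$ variables, under every distribution. Then its pool size is $2^{\Omega(n^{1/4})}$.
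\end{cor}

\subsection{Sparse regression models}
A function that is $(\epsilon_0,B,\tau)$-good in the sparse model of \cite{kj} is $(\epsilon_0,B/\tau)$-good, as is shown there. Theorem~\ref{thm:gauss} therefore applies with $B/\tau$ in place of $B$. Any rule for selecting informative landmarks from a sampled pool is a landmark learner, so Theorem~\ref{thm:span} applies too. Selection can still save labels and prediction time. Our bounds concern the size of the pool.

\subsection{Ordinal Regression and classification}
The margin loss used for ordinal regression in \cite{kj} is jointly convex in the prediction and the thresholds. Theorem~\ref{thm:gauss} thus holds for it even when the thresholds depend on $S$: we average the thresholds along with the predictor, which preserves their order and spacing. With two labels, threshold zero and unit margin, this loss is the hinge loss $\max\{0,1-yf(x)\}$.

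\begin{cor}\label{cor:class}
Let $K$ be $(1/2,B)$-good, for the hinge loss, for a class $\F$ on $\cube n$. If $\F$ contains the read-once monotone DNF formulas, then $B=2^{\Omega(n^{1/5})}$. If $\F$ contains the decision lists, and in particular if it contains the halfspaces, then $B=2^{\Omega(n^{1/6})}$.
\end{cor}

\section{Conclusion}
Indefinite similarity functions can be exponentially more powerful than PSD kernels, and on $m$ points the largest possible gap is $m^{1/4}$ up to logarithmic factors. This advantage requires knowledge of how the input is organized. If the relevant Boolean features may lie in unknown positions among sufficiently many irrelevant ones, the Gaussian kernel matches every similarity function up to polynomial factors.

Our arguments use convexity, and for unbounded weights they also use a second moment bound. They do not cover the zero-one loss with unbounded weights. That problem includes the question of the sign-rank rigidity of the Hadamard matrix, which is left open in \cite{wunderlich}. They also do not cover similarity functions that are themselves fitted to a large sample.

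\begin{small}

\end{small}

\appendix
\gdef\thesection{Appendix \Alph{section}}
\gdef\thesubsection{\Alph{section}.\arabic{subsection}}
\begin{center}{\LARGE\textbf{Supplementary Material}}\end{center}

\section{Proofs of supplementary lemmas}
We first prove two lemmas that are shared by Theorems~\ref{thm:gauss} and \ref{thm:span}. The first turns predictors for the padded tasks into a predictor for the original task. The second turns Fourier decay into a margin for the Gaussian kernel. For $T\subseteq[t]$, let $S_T=\{(i,S_i):i\in T\}$ be the set of coordinates in which the features of $T$ are hidden.

\begin{lem}[Averaging]\label{lem:avg}
Let $S$ be uniform in $[N]^t$, and let $f:\cube n\to\R$ be an integrable random function that may depend on $S$. The function $p$ with Fourier coefficients $\hat p(T)=\E[\hat f(S_T)]$ satisfies $L_P(p)\le\E L_{P_S}(f)$.
\end{lem}
\begin{proof}
Fix $S$ and $f$, set $x_S=u$, and average $f(x)$ over the remaining coordinates. Every character that involves one of those coordinates has mean zero, so the result is $\sum_T\hat f(S_T)\chi_T(u)$. Hence $p(u)$ is the average of $f(x)$ over $S$, $f$ and the irrelevant coordinates. These are all independent of a fresh example $(u,y)\sim P$, and Jensen's inequality gives the claim.
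\end{proof}

\begin{lem}[Gaussian norms]\label{lem:norm}
Let $p:\cube t\to\R$ satisfy $\norm p_{[R]}\le B$, and let $p_{\le j}$ be its Fourier truncation to degree $j$.
\begin{enumerate}
\item[a)] We have $\norm p_{G_t}\le\sqrt e\norm p_{[t]}$. In particular, $\norm p_{G_t}\le\sqrt eB$ if $R\ge t$.
\item[b)] We have $\norm{p-p_{\le j}}_\infty\le B\left(\sum_{i>j}\binom tiR^{-i}\right)^{1/2}$. If $R\ge2t$, this is at most $2B(t/R)^{(j+1)/2}$.
\item[c)] Suppose that $R\ge2t$, $1\le n/R\le(R/t)^{1/c}$ and $0<\epsilon_1\le B$. Then for some $j$ we have $\norm{p-p_{\le j}}_\infty\le\epsilon_1$, and for every $S$ the function $x\mapsto p_{\le j}(x_S)$ has $G_n$-norm at most $\sqrt eB(2B/\epsilon_1)^{1/c}$.
\end{enumerate}
\end{lem}
\begin{proof}
a) Each coordinate in which $u$ and $v$ differ contributes a factor $(t-1)/(t+1)$ to $G_t(u,v)$. Therefore
\[
G_t(u,v)=\prod_{i=1}^t\frac{1+u_iv_i/t}{1+1/t}=(1+1/t)^{-t}\sum_Tt^{-|T|}\chi_T(u)\chi_T(v),
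\]
which gives $\norm p_{G_t}^2=(1+1/t)^t\norm p_{[t]}^2\le e\norm p_{[t]}^2$.

b) Apply the Cauchy--Schwarz inequality to $\sum_{|T|>j}|\hat p(T)|$. For the second bound, use $\binom ti\le t^i$ and sum the geometric series.

c) Let $j\ge0$ be the least integer with $2B(t/R)^{(j+1)/2}\le\epsilon_1$. Then $(R/t)^{j/2}\le2B/\epsilon_1$, by minimality if $j\ge1$ and trivially if $j=0$. By part a) in dimension $n$, the required norm is at most
\[
\sqrt e\Big(\sum_{|T|\le j}n^{|T|}\hat p(T)^2\Big)^{1/2}\le\sqrt eB(n/R)^{j/2}\le\sqrt eB(2B/\epsilon_1)^{1/c}.\qedhere
\]
\end{proof}

\section{General classes}
\subsection{Proof of Theorem~\ref{thm:sep}}
Let $\X$ be the set of points of the projective plane of order $q$. It has $m$ points and $m$ lines, and each line has $q+1$ points. Distinct points $x,x'$ lie on a unique line $L_{xx'}$, and distinct lines meet in a unique point. For each of the $m(q+1)$ pairs $(L,x)$ with $x\in L$, choose an independent uniform sign $\sigma(L,x)$. The class $\F$ has one target for each line:
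\[
y_L(x)=\begin{cases}\sigma(L,x)&x\in L,\\0&x\notin L.\end{cases}
\]
Set
\[
\delta=\epsilon_0/3,\qquad r=\lceil16\delta^{-2}\ln(3m)\rceil,\qquad\theta=\delta/r,\qquad B=r/\delta^2 .
\]
For $x\ne x'$ let $s(x,x')=\sigma(L_{xx'},x)\,\sigma(L_{xx'},x')$. The similarity function is
\[
K(x,x)=1,\qquad K(x,x')=\theta\,s(x,x')\quad(x\ne x').
\]
Each part of the theorem needs one property of the signs. We shall see that each property fails with probability less than $1/3$, so that some choice of signs has all three.

{\bf Part a): Goodness}. Call a vector \emph{flat} if its $\ell_1$ norm is at most $1$ and its $\ell_\infty$ norm is at most $1/r$. The first property is that for every line $L$ and all flat vectors $a\in\R^{\X\setminus L}$ and $b\in\R^L$,
\begin{equation}\label{eq:flat}
\Big|\sum_{x\notin L}\sum_{x'\in L}a(x)b(x')s(x,x')\Big|\le\delta .
\end{equation}
Fix $L$. For $x\notin L$ and $x'\in L$, the pair $(L_{xx'},x)$ determines $x'$ as the intersection of $L_{xx'}$ with $L$. Thus, after conditioning on all signs at points of $L$, the variables $s(x,x')$ in \eqref{eq:flat} are independent and uniform. By bilinearity it suffices to consider extreme flat vectors. These have at most $r$ nonzero entries, each equal to $\pm1/r$, so there are at most $(3m)^r$ choices for each of $a$ and $b$. By Hoeffding's inequality and a union bound, \eqref{eq:flat} fails with probability at most
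\[
2m(3m)^{2r}e^{-\delta^2r^2/2}\le2m(3m)^{-6r}<1/3 .
\]

Now fix a line $L$ and a distribution $\D$. It suffices to find coefficients with $|\alpha(x')|\le B\D(x')$ for which $\sum_{x'}\alpha(x')K(\cdot,x')$ has loss at most $3\delta$. We choose them in two steps.

First we fit the points of $L$. By continuity there is a $\lambda>0$ such that the numbers $c(x)=\min\{B\D(x),\lambda\}$ satisfy
\[
(1-\theta)\lambda+\theta\sum_{x\in L}c(x)=1 .
\]
In particular $\lambda\le2$ and $\sum_{x\in L}c(x)\le1/\theta$. Let $\alpha(x')=c(x')\sigma(L,x')$ for $x'\in L$, and let $f_1=\sum_{x'\in L}\alpha(x')K(\cdot,x')$. For $x\in L$ we have
\[
f_1(x)=\sigma(L,x)\Big((1-\theta)c(x)+\theta\sum_{x'\in L}c(x')\Big),
\]
so $|f_1(x)-y_L(x)|=(1-\theta)(\lambda-c(x))\le1$. This error is zero unless $c(x)=B\D(x)$, and the points with $c(x)=B\D(x)$ have total probability at most $1/(\theta B)=\delta$. Hence $L$ contributes at most $\delta$ to the loss of $f_1$.

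For $x\notin L$ we have $f_1(x)=\sum_{x'\in L}b(x')s(x,x')$ with $b=\theta\alpha$. This vector is flat, because $\norm b_1\le1$ and $\norm b_\infty\le2\theta\le1/r$. In particular $|f_1(x)|\le1$. Let $H=\{x\notin L:\D(x)>1/r\}$, so that $|H|<r$. Apply \eqref{eq:flat} with $a(x)=\D(x)\,\mathrm{sign}f_1(x)$ outside $H$ and $a(x)=0$ on $H$. It shows that the points outside $L\cup H$ contribute at most $\delta$ to the loss of $f_1$.

Second we correct the points of $H$. For $x'\in H$ let $\alpha(x')=-f_1(x')$. This is allowed because $B\D(x')>B/r\ge1$. The diagonal entries of $K$ now cancel $f_1$ on $H$, and the new off-diagonal terms change every prediction by at most $\theta|H|\le\delta$. The total loss is at most $3\delta=\epsilon_0$.

{\bf Part b): Kernels}. The second property is that for all choices of signs $a_L$ and $b_x$,
\[
\sum_L\sum_{x\in L}\sigma(L,x)a_Lb_x\le2m\sqrt{q+1}.
\]
By Hoeffding's inequality it fails with probability at most $4^me^{-2m}<1/3$, since $m\ge7$. Grothendieck's inequality says that replacing the signs by vectors of norm at most $1$, and their products by inner products, increases the maximum of a real bilinear form by a factor less than $2$ \cite{krivine}.

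Suppose that a kernel with feature map $\Phi$ is $(1/2,\gamma)$-good for $\F$. For each $L$, take $\D$ to be uniform on $L$. We obtain a vector $W_L$ of norm at most $1$ such that $f_L=\ip{W_L}{\Phi(\cdot)}/\gamma$ has loss at most $1/2$. On $L$ we have $\sigma(L,x)f_L(x)\ge1-|f_L(x)-y_L(x)|$. Summing gives
\[
\frac\gamma2\,m(q+1)\le\sum_L\sum_{x\in L}\sigma(L,x)\ip{W_L}{\Phi(x)}\le4m\sqrt{q+1}.
\]
Hence $\gamma\le8/\sqrt{q+1}\le8m^{-1/4}$.

{\bf Part c): Feature maps}. We use the counting argument of \cite{amy}. Let $d_0=\lfloor(q+1)/(32\ln(8em))\rfloor$. There is nothing to prove if $d_0=0$. Warren's theorem, in the form given in \cite{alon}, says that $Q$ real polynomials of degree at most $\Delta$ in $v\le Q$ variables have at most $(8e\Delta Q/v)^v$ sign patterns in $\{-1,0,1\}^Q$. Take $Q=m^2$, $\Delta=2$ and $v=2md_0$. It follows that the $m\times m$ matrices of rank at most $d_0$ have at most $(8em)^{2md_0}\le e^{m(q+1)/16}$ sign patterns.

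The third property is that none of these patterns agrees with $\sigma$ on at least three quarters of the incident pairs. A fixed pattern does so with probability at most $e^{-m(q+1)/8}$. The property therefore fails with probability at most $e^{-m(q+1)/16}<1/3$.

Given a random feature map as in the statement, some realization has loss at most $1/4$ on average over $L$, where $\D$ is uniform on $L$. Its predictions form a matrix of rank at most $d$. A wrong sign costs at least $1$, so this matrix agrees in sign with $\sigma$ on at least three quarters of the incident pairs. Hence $d>d_0$. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}
Let $K$ be the good similarity function, and let $G$ be the kernel with feature map
\[
\Phi(x)=\frac1{\sqrt2}\left(e_x,\ \frac{K(x,\cdot)}{\sqrt m}\right)\in\R^{\X}\times\R^{\X}.
\]
Then $G(x,x)\le1$. A function of the form $f(x)=\beta(x)+\sum_z\alpha(z)K(x,z)$ has
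\[
\norm f_G^2\le2\left(\norm\beta_2^2+m\norm\alpha_2^2\right).
\]

Fix $y\in\F$ and $\D$. Let $\theta=\sqrt{\epsilon_0/m}$ and $\Lambda=\{x:\D(x)\le\theta\}$. If $\D(\Lambda)\le\epsilon_0$, take $\alpha=0$. Otherwise apply the goodness of $K$ to $\D$ conditioned on $\Lambda$. This gives coefficients $\alpha(z)=w(z)\D(z)/\D(\Lambda)$, supported on $\Lambda$, with $\norm\alpha_2^2\le B^2\theta/\epsilon_0$.

In both cases $f_1=\sum_z\alpha(z)K(\cdot,z)$ is bounded by $B$, and $\Lambda$ contributes at most $\epsilon_0$ to its loss. Let $\beta=y-f_1$ on the at most $1/\theta$ points outside $\Lambda$, and let $\beta=0$ on $\Lambda$. Then $f=\beta+f_1$ has loss at most $\epsilon_0$, and
\[
\norm f_G^2\le2\left(\frac{(B+1)^2}{\theta}+\frac{mB^2\theta}{\epsilon_0}\right)\le4(B+1)^2\sqrt{m/\epsilon_0}.
\]
This proves the theorem. \qed

\section{Tasks with irrelevant features}
Throughout this appendix, $\mu$ is the marginal of $P$ on $\cube t$, and $S$ is uniform in $[N]^t$.

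\subsection{Proof of Theorem~\ref{thm:gauss}}
Write $K_z=K(\cdot,z)$, and let $f_S=\E_{z\sim\D_S^k}[w_S(z)K_z]$ be the good predictor for $P_S$. Lemma~\ref{lem:avg} gives a predictor $p$ with $L_P(p)\le\epsilon_0$ and
\begin{equation}\label{eq:start}
|\hat p(T)|\le B\ \E_{S,\ z\sim\D_S^k}\,|\hat K_z(S_T)| .
\end{equation}

We first determine what a landmark reveals about $S$. Write $z=(z^1,\ldots,z^k)$, and let $v=(z^1_S,\ldots,z^k_S)$ be its relevant features. The probability of a triple $(S,v,z)$ is
\[
N^{-t}\,\mu^k(v)\,2^{-k(n-t)}\,\mathbf 1\left[z^l_S=v^l\text{ for all }l\le k\right].
\]
Hence, given $(v,z)$, the placement $S$ is uniform on $C_1\times\cdots\times C_t$, where
\[
C_i=\{j\in[N]:z^l_{i,j}=v^l_i\text{ for all }l\le k\}.
\]
Given $(S,v)$, the variables $|C_i|-1$ are independent and binomial with parameters $N-1$ and $2^{-k}$. Therefore
\begin{equation}\label{eq:cand}
\E\prod_{i\in T}\frac1{|C_i|}=\left(\frac{1-(1-2^{-k})^N}{N2^{-k}}\right)^{|T|}\le\left(\frac{2^k}N\right)^{|T|}.
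\end{equation}

Let $W_T(z)$ be the sum of $\hat K_z(A)^2$ over all sets $A$ that contain one coordinate from each block in $T$ and no other coordinates. These families of sets are disjoint for different $T$. Parseval's identity thus gives $\sum_TW_T(z)\le\norm{K_z}_U^2\le1$.

Given $(v,z)$, the set $S_T$ is uniform over $\prod_{i\in T}|C_i|$ of the sets counted in $W_T(z)$. It follows that
\[
\E\left[\,|\hat K_z(S_T)|\ \Big|\ v,z\right]\le W_T(z)^{1/2}\prod_{i\in T}|C_i|^{-1/2}.
\]
Take expectations, apply the Cauchy--Schwarz inequality, and use \eqref{eq:start} and \eqref{eq:cand}. We obtain
\[
\hat p(T)^2\le B^2\left(2^k/N\right)^{|T|}\,\E W_T(z).
\]
Multiplying by $(N/2^k)^{|T|}$ and summing over $T$ gives $\norm p_{[N/2^k]}\le B$.

For the consequences, put $R=N/2^k$, so that $n/R=a$ and $R/t=N/a$. If $N\ge a$, then $R\ge t$, and part a) follows from Lemma~\ref{lem:norm}a. If $N\ge a^{1+c}$, then $R/t\ge a^c\ge2$, so Lemma~\ref{lem:norm}c applies. The predictor $x\mapsto p(x_S)$ has loss $L_P(p)$ on $P_S$, and truncation changes each prediction by at most $\epsilon_1$. This proves part b). \qed

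\subsection{Proof of Theorem~\ref{thm:span}}
The preceding argument conditions on a single landmark. It cannot be applied to the whole pool, since the candidate sets $C_i$ then shrink to single coordinates. We use the following lemma in its place.

\begin{lem}\label{lem:proj}
Let $V$ be the span available to a landmark learner of order $k$ whose pool consists of $d$ independent points from $\D_S$. Let $\Pi_V$ be the orthogonal projection onto $V$ in $L_2(U)$, and let $h=d+\lceil t\ln N\rceil$. For every $T\subseteq[t]$,
\[
\E\norm{\Pi_V\chi_{S_T}}_U^2\le(10h)^k\left(2^k/N\right)^{|T|}.
\]
\end{lem}
\begin{proof}
Let $j=|T|$, and condition on the positions $(S_i)_{i\notin T}$. Let $\D'$ be the distribution that draws the relevant features outside $T$ from the corresponding marginal $\mu_{T^c}$ of $\mu$, and draws all other coordinates uniformly. It does not depend on $S_T$. Since a marginal probability is at least the joint probability, for $u=x_S$ we have
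\[
\D_S(x)=2^{t-n}\mu(u)\le2^{t-n}\mu_{T^c}(u_{T^c})=2^j\,\D'(x).
\]

We may therefore generate the pool by rejection sampling. Draw an infinite independent sequence $z'_1,z'_2,\ldots$ from $\D'$, independently of $S_T$. Accept each $z'_i$ with probability $\D_S(z'_i)/(2^j\D'(z'_i))$, and let the pool consist of the first $d$ accepted points. For every value of $S_T$, the points are accepted independently with probability $2^{-j}$, and the pool has distribution $\D_S^d$. Thus $(S,V)$ has the correct joint distribution.

Let $J=8h2^j$. Let $V'$ be the span of the constant function and all functions $K(\cdot,z'_{i_1},\ldots,z'_{i_k})$ with $i_1,\ldots,i_k\le J$, whether or not these points were accepted. Then $V'$ is independent of $S_T$, and $\dim V'\le J^k+1$. The $N^j$ possible characters $\chi_{S_T}$ are orthonormal, so their squared projections onto $V'$ sum to at most $\dim V'$. Hence
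\[
\E\norm{\Pi_{V'}\chi_{S_T}}_U^2\le(J^k+1)N^{-j}.
\]

The number of accepted points among the first $J$ is binomial with mean $8h$. By the Chernoff bound, it is less than $4h$ with probability at most $e^{-h}\le N^{-j}$. Outside this event the whole pool lies among the first $J$ points, and so $V\subseteq V'$. On this event we bound the squared projection by $1$. Altogether,
\[
\E\norm{\Pi_V\chi_{S_T}}_U^2\le(J^k+2)N^{-j}\le(10h)^k\,2^{kj}N^{-j}.\qedhere
\]
\end{proof}

Now let $f\in V$ be the output of the learner, and let $p$ be given by Lemma~\ref{lem:avg}, so that $L_P(p)\le\epsilon_0$. Since $f\in V$, we have $\hat f(S_T)=\ip f{\Pi_V\chi_{S_T}}_U$. Two applications of the Cauchy--Schwarz inequality give
\[
\hat p(T)^2\le\E\norm f_U^2\cdot\E\norm{\Pi_V\chi_{S_T}}_U^2 .
\]
This holds however $f$ is chosen in $V$. Lemma~\ref{lem:proj} now gives \eqref{eq:coef}.

Put $R=N/(2^kt)$. By \eqref{eq:coef},
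\[
\norm p_{[R]}^2\le M^2(10h)^k\sum_Tt^{-|T|}\le eM^2(10h)^k=B^2 .
\]
With $a=2^kt^2$ we again have $n/R=a$ and $R/t=N/a$. Parts a) and b) follow as in the proof of Theorem~\ref{thm:gauss}. For the squared loss, use the triangle inequality in $L_2(P_S)$ in place of the Lipschitz property. \qed

\section{Proofs of the applications}
We pass from average to pointwise guarantees by the minimax theorem. Let $\mathcal C$ be a compact convex set of functions on $\cube t$, and let $g$ be a target. Suppose that for every distribution $\mu$ some $p\in\mathcal C$ has $\E_{u\sim\mu}\,\ell(p(u),g(u))\le\epsilon$. Then a single $p\in\mathcal C$ has $\ell(p(u),g(u))\le\epsilon$ for all $u$.

\begin{lem}\label{lem:uniform}
Let $g:\cube t\to[-1,1]$ and $\epsilon\le1$. Suppose that a landmark learner has expected squared loss at most $\epsilon$ on every target $x\mapsto g(x_S)$, $S\in[N]^t$, under every distribution. Then some $p$ satisfies $\norm{p-g}_\infty\le\sqrt{2\epsilon}$, as well as \eqref{eq:coef} with $M^2=8$.
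\end{lem}
\begin{proof}
Given $\mu$, let $P$ have target $g$ and marginal $(\mu+U)/2$. Then $\D_S\ge U/2$, and hence
\[
\E\norm f_U^2\le2\,\E\,\E_{x\sim\D_S}f(x)^2\le2(2\epsilon+2)\le8 .
\]
Theorem~\ref{thm:span} gives a $p$ that satisfies \eqref{eq:coef} and $\E_\mu(p-g)^2\le2L_P(p)\le2\epsilon$. The functions satisfying \eqref{eq:coef} form a compact convex set that does not depend on $\mu$, so the minimax theorem applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:char}}
Assume a), and fix $\epsilon\le1$ and $g\in\F_t$. Use the learner in dimension $n=tN$, where $N=2^kt^3$. Lemma~\ref{lem:uniform} gives a $p$ that is uniformly within $\sqrt{2\epsilon}$ of $g$. As in the proof of Theorem~\ref{thm:span}, inequality \eqref{eq:coef} implies $\norm p_{[t^2]}\le t^C$, where $C$ does not depend on $t$ or $g$. By Lemma~\ref{lem:norm}b, $\norm{p-p_{\le j}}_\infty\le2t^{C-(j+1)/2}$. This is at most $\epsilon$ for some $j$ that is independent of $t\ge2$. Since $\epsilon$ was arbitrary, b) follows.

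Assume b). A polynomial $p$ of degree $j$ that is uniformly within $\epsilon\le1$ of a target has $\norm p_U\le2$. Lemma~\ref{lem:norm}a gives $\norm p_{G_n}\le2\sqrt e\,n^{j/2}$, and c) follows.

Assume c). Let $\Phi$ be the feature map of $G_n$, and let $p=\ip{W^*}{\Phi(\cdot)}$ have squared loss at most $\epsilon$, with $\norm{W^*}\le1/\gamma$. Starting from $W_0=0$, run the standard Widrow--Hoff iteration on the pool:
\[
W_i=W_{i-1}+\big(p(z_i)-\ip{W_{i-1}}{\Phi(z_i)}\big)\Phi(z_i).
\]
Each step decreases $\norm{W_i-W^*}^2$ by the square of the residual in parentheses. By Jensen's inequality, the predictor given by the average of $W_0,\ldots,W_{d-1}$ has expected squared $L_2(\D)$ distance at most $1/(\gamma^2d)$ from $p$. It is a linear combination of the functions $G_n(\cdot,z_i)$. For $d\ge1/(\epsilon\gamma^2)$ its expected loss is at most $4\epsilon$, and a) follows. \qed

\subsection{Proofs of Corollaries~\ref{cor:and} and \ref{cor:class}}
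In each case we take $t$ as large as possible subject to $tN\le n$, and fix any remaining coordinates. We use the bound $\binom ti\le(et/j)^i$ for $i\ge j$.

{\bf Conjunctions}: Let $g$ be the conjunction of $t$ variables. Nisan and Szegedy \cite{ns} show that for some $j=\Theta(\sqrt t)$, no polynomial of degree at most $j$ is uniformly within $1/3$ of $g$. Let $N=\lceil2^{k+2}(et/j)^2\rceil=O(t)$. Lemma~\ref{lem:uniform} gives a $p$ with $\norm{p-g}_\infty\le1/10$, and by \eqref{eq:coef},
\[
\frac13-\frac1{10}\le\norm{p-p_{\le j}}_\infty\le\sqrt8\,(10h)^{k/2}\sum_{i>j}\binom ti\left(\frac{2^k}N\right)^{i/2}\le\sqrt8\,(10h)^{k/2}\,2^{-j}.
\]
Thus $h=2^{\Omega(\sqrt t)}$. Since $h=d+O(t\log t)$ and $n=O(t^2)$, we get $d=2^{\Omega(n^{1/4})}$.

{\bf DNF formulas}: Let $g:\cube t\to\{-1,1\}$ be a function all of whose padded versions lie in $\F$. Theorem~\ref{thm:gauss} and the minimax theorem give a $p$ with
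\begin{equation}\label{eq:sign}
g(u)p(u)\ge1/2\ \text{ for all }u,\qquad\norm p_{[N/2^k]}\le B .
\end{equation}
Minsky and Papert \cite{mp} give a read-once monotone DNF formula $g$ on $t$ variables that is not the sign of any polynomial of degree at most $j$, for some $j=\Theta(t^{1/3})$. Take $N=\lceil2^{k+2}et/j\rceil=O(t^{2/3})$. By \eqref{eq:sign} and Lemma~\ref{lem:norm}b,
\[
1/2\le\norm{p-p_{\le j}}_\infty\le B\,2^{-j}.
\]
Since $n=O(t^{5/3})$, we get $B=2^{\Omega(n^{1/5})}$.

{\bf Decision lists}: Take $N=2^kt$. By \eqref{eq:sign} and Lemma~\ref{lem:norm}a, the single kernel $G_t$ represents every decision list on $t$ variables with margin at least $1/(2\sqrt eB)$ at every point. Buhrman, Vereshchagin and de Wolf \cite{bvw} show that the matrix $\text{ODD-MAX-BIT}(v\wedge u)$, whose rows are decision lists in $u$, has discrepancy $2^{-\Omega(t^{1/3})}$. The best margin of a sign matrix equals its discrepancy up to a constant factor \cite{ls}. Hence $B=2^{\Omega(t^{1/3})}=2^{\Omega(n^{1/6})}$. \qed

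\end{document}
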